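\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand\EE{\mathbb E}
\newcommand\RR{\mathbb R}
\newcommand\eps{\varepsilon}
\newcommand\tO{\widetilde O}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Beyond Quadratics, Averaging and Acceleration\\ Meet at a Fractional Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On quadratic functions, averaging and acceleration can be combined to reach an error $O(LR^2/N^2+V/N)$ after $N$ noisy gradients. Here $L$ is the smoothness constant, $R$ is the distance to the optimum, and $V$ bounds $\tr(CH^{-1})$, the noise covariance measured against the Hessian. We determine what remains of this rate beyond quadratics. For self-concordant-like functions with constant $M$, the minimax error is, up to logarithmic factors,
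\[
\frac{LR^2}{N^2}+\min\bigg\{(1+MR)^{4/3}\,\frac VN,\ R\sqrt{\frac{LV}{N}},\ LR^2\bigg\}.
\]
Both fast rates therefore survive, with no dependence on the dimension or on the smallest eigenvalue of the Hessian. If the Hessian is only Lipschitz-continuous, the optimal decay of the variance term is $N^{-7/11}$. The algorithm uses one gradient per sample, and is built on an averaged difference equation of order slightly less than two. The lower bounds hold for all randomized algorithms.
\end{abstract}

\section{Introduction}

The error of a stochastic gradient method has two sources, the initial condition and the noise. For smooth convex functions and noise of covariance $C$, the optimal error after $N$ steps is of order $LR^2/N^2+R\sqrt{\tr C/N}$ \citep{lan}. This bound ignores the direction of the noise. In statistical problems the noise tends to be large where the curvature is large, and the relevant asymptotic quantity is $\tr(CH^{-1})/N$, with $H$ the Hessian \citep{pj}.

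For quadratic functions, \citet{fb} showed that averaging and acceleration are instances of one second-order difference equation, and used this to trade the two terms against each other under such structured noise. \citet{dfb} then obtained $LR^2/N^2$ and $\tr(CH^{-1})/N$ together. Both analyses use the linearity of the gradient: iterates may fluctuate widely, because the fluctuations cancel in the average. For other functions, fluctuations create a bias that averaging does not remove, and the usual bounds on this bias involve the smallest eigenvalue of the Hessian.

\citet{fb} asked for an extension to smooth or self-concordant-like functions. We find the best rate that any such extension can have, up to logarithms, and an algorithm that attains it. The paper is organized as follows.

\begin{itemize}
\item[--] Section~\ref{sec:setup} states the minimax rates for self-concordant-like functions and for functions with a Lipschitz Hessian.
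\item[--] Section~\ref{sec:local} studies a difference equation of order $2-1/\log n$. Its average converges as on a quadratic in a Euclidean neighborhood of the optimum whose size depends only logarithmically on the conditioning.
\item[--] Section~\ref{sec:global} turns this into a global algorithm and gives matching lower bounds.
\end{itemize}

We write $\lesssim$ for inequalities that hold up to a universal constant.

\section{Structured Noise beyond Quadratic Functions}\label{sec:setup}

\subsection{Assumptions}

We minimize a function $f:\RR^d\to\RR$ of class $C^3$, with Hessian $H(\theta)$.

\begin{itemize}
\item[(A1)] $f$ is convex, $H(\theta)\preccurlyeq LI$ for all $\theta$, and $f$ has a minimizer $\theta_*$ with $\|\theta_*\|\le R$.
\item[(A2)] For all $\theta,u,v$, we have $|f'''(\theta)[u,u,v]|\le M\|v\|\,\langle u,H(\theta)u\rangle$.
\item[(A3)] A query at $\theta$ returns $f'(\theta)$ plus a noise which, given the past and the query, has mean zero and a covariance $C$ with $\tr(CH(\theta)^{-1})\le V$.
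\end{itemize}

For singular $H$, the trace means $\sup_{\lambda>0}\tr(C(H+\lambda I)^{-1})$. The law of the noise may depend arbitrarily on the query point, and only two moments are required. A sample cannot be reused at a second point. Assumption (A2) is the self-concordance-like property that goes back to \citet{b10}, also called quasi-self-concordance. Integrating it along a segment gives
\begin{equation}\label{eq:stable}
H(\theta)\preccurlyeq e^{M\|\theta-\theta'\|}H(\theta').
\end{equation}

\subsection{Examples}

\paragraph{Quadratic functions.} Here $M=0$. If $C\preccurlyeq\sigma^2H$, then $V=\sigma^2d$.

\paragraph{Exponential families.} Let $f(\theta)=\log\int e^{\langle\theta,\varphi\rangle}d\pi-\langle\theta,\bar\varphi\rangle$ with $\|\varphi\|\le B$, and estimate the gradient from one draw of the model with parameter $\theta$. Then $C=H(\theta)$, and we may take $L=B^2$, $M=2B$ and $V=d$.

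\paragraph{Logistic regression.} For features of norm at most $B$, we have $L=B^2/4$ and $M=B$. Our upper bounds use (A3) only for $\|\theta\|\le3R$. On this ball it holds with $V=4de^{3BR}$ for every distribution.

\subsection{Minimax rates}

Let $\mathcal E_N=\sup_d\inf\sup\,\big[\EE f(\hat\theta)-f(\theta_*)\big]$. The infimum is over randomized algorithms that know the constants, make at most $N$ queries anywhere in $\RR^d$, and return $\hat\theta$. The inner supremum is over admissible functions and oracles.

\begin{theorem}[Self-concordant-like functions]\label{thm:main}
There is a universal constant $c$ such that, under (A1)--(A3), for all $L,M,R,V>0$ and $N\ge1$, we have $\Psi_N\lesssim\mathcal E_N\lesssim\log^c(2N)\,\Psi_N$, where
\[
\Psi_N=\frac{LR^2}{N^2}+\min\bigg\{(1+MR)^{4/3}\frac VN,\ R\sqrt{\frac{LV}N},\ LR^2\bigg\}.
\]
\end{theorem}

\begin{theorem}[Lipschitz Hessians]\label{thm:lip}
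Replace (A2) by the assumption that $H$ is $Q$-Lipschitz in operator norm, with $Q>0$. Then the same bounds hold with
\[
\Psi_N=\frac{LR^2}{N^2}+\min\bigg\{\frac VN+(QR^3)^{4/11}\Big(\frac VN\Big)^{7/11},\ R\sqrt{\frac{LV}N},\ LR^2\bigg\}.
\]
\end{theorem}

Both theorems are deduced in Appendix~\ref{app:final} from the results of Section~\ref{sec:global}. They have the following consequences.

\begin{itemize}
\item[--] When $MR$ is bounded, self-concordant-like functions are as easy as quadratics, up to logarithms. This holds for every $N$, with no burn-in period.
\item[--] Departing from quadratics multiplies the variance term by $(MR)^{4/3}$, and no algorithm can lower this exponent. The bias term is unaffected.
\item[--] Since $\tr C\le LV$, the entry $R\sqrt{LV/N}$ is the bound of \citet{lan}. Letting $M\to\infty$ shows that (A3) does not improve on it unless the variations of the Hessian are controlled.
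\end{itemize}

\section{Local Convergence with a Fractional Order}\label{sec:local}

In this section, $F$ is $\lambda$-strongly convex, has minimizer $p$, and satisfies (A2) and (A3) with its own Hessian $F''$. Later, $F$ will be $f$ plus a proximal term.

\subsection{Fractional difference equation}

For $\nu\in[1,2]$, define $(c_k)$ by $(1-z)^{-\nu}=\sum_{k\ge0}c_kz^k$. Let $g_k$ be the mean of $b$ noisy gradients of $F$ at $\theta_k$. We consider
\begin{equation}\label{eq:frac}
\theta_t=\theta_0-\gamma\sum_{k=0}^{t-1}c_{t-1-k}\,g_k,\qquad \bar\theta=\frac1n\sum_{t=0}^{n-1}\theta_t .
\end{equation}
For $\nu=1$, this is averaged gradient descent. For $\nu=2$, it reads $\theta_{t+1}-2\theta_t+\theta_{t-1}=-\gamma g_t$, the undamped equation to which \citet{fb} reduce the heavy-ball method. We take
\[
\nu=2-1/\ell,\qquad\text{with }\ \ell\ge\max\{2,\log n\}.
\]

\subsection{Characteristic function and stability}

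In an eigenspace of $\gamma F''(p)$ with eigenvalue $a$, the linearized recursion responds to gradient errors and to the initial condition through
\[
T_a(z)=\frac{az}{(1-z)^\nu+az},\qquad S_a(z)=1-T_a(z).
\]
Let $\mu(\omega)=|1-e^{i\omega}|+1/n$. The results of this section are proved in Appendix~\ref{app:local}.

\begin{lemma}[Uniform stability]\label{lem:stab}
For $n^{-2}\le a\le1/2$, the function $T_a$ is analytic in the unit disc and continuous on its closure. At $z=e^{i\omega}$,
\[
|T_a|\le4\ell,\qquad|S_a|\le4\ell,\qquad\mu|T_a|\le8\ell\sqrt a,\qquad\sqrt a\,|S_a|\le4\ell\mu .
\]
\end{lemma}

Thus no frequency is amplified by more than a logarithm, whatever the eigenvalue. In the constant-coefficient form of Nesterov's method, the gain reaches order $a^{-1/2}$ near the frequency $\sqrt a$. This is the reason for lowering the order.

For a square-summable sequence $(\phi_t)_{t\in\mathbb Z}$ in $\RR^d$, let $\hat\phi(\omega)=\sum_t\phi_te^{it\omega}$ and
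\[
\|\phi\|_\pm^2=\frac1{2\pi}\int_{-\pi}^{\pi}\mu(\omega)^{\pm1}\|\hat\phi(\omega)\|^2\,d\omega .
\]
These are discrete Sobolev norms of orders $\pm1/2$, and they are dual to each other. Let $\chi$ be the indicator of $\{0,\dots,n-1\}$.

\begin{lemma}[Products]\label{lem:prod}
We have $\frac1{2\pi}\int_{-\pi}^\pi\mu^{-1}\le\ell$, $\ \sup_t\|\phi_t\|\le\sqrt\ell\,\|\phi\|_+$ and $\|\chi\|_+\le2\sqrt\ell$. Let $E$ map a ball centered at $0$ to symmetric matrices, with $E(0)=0$ and Lipschitz constant $\kappa$ in operator norm. If all $\delta_t$ lie in this ball, then
\[
\big\|(E(\delta_t)w_t)_t\big\|_-\le2\kappa\sqrt\ell\,\|\delta\|_+\|w\|_- .
\]
\end{lemma}

The nonlinear part of the gradient is a product of this form, where $\delta$ is the error and $w$ is the error weighted by the square root of the Hessian. Slow fluctuations are large in Euclidean norm, and fast ones are large in the Hessian norm. Bounding their product at each time would lose a power of $n$. Lemma~\ref{lem:prod} uses the fact that a slow sequence times a fast one nearly averages out.

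\subsection{Convergence result}

\begin{theorem}[Local rate]\label{thm:local}
Assume $\gamma F''\preccurlyeq I/2$, $n\ge(\gamma\lambda)^{-1/2}$ and $\|\theta_0-p\|\le D_0$. Let $D^2=D_0^2+30\gamma nV/b$. If $2^{11}\ell^3MD\le1$, then with probability at least $9/10$,
\[
F(\bar\theta)-F(p)\le2^{12}\ell^4\bigg(\frac{D_0^2}{\gamma n^2}+\frac{30V}{nb}\bigg).
\]
Assumption (A3) is used only within distance $32\ell^2D$ of $p$.
\end{theorem}

Since $nb$ bounds the number of queries, this is the rate of the quadratic case. The smallness condition involves Euclidean distances only. Function values along the trajectory may be much larger than the final error.

\section{Global Convergence and Optimality}\label{sec:global}

\subsection{Accelerating the local solver}

Let $p_\lambda(y)$ be the minimizer of $f+\frac\lambda2\|\cdot-y\|^2$. Theorem~\ref{thm:local} lets us estimate this point when it lies within distance $r$ of $y$, with $r$ slightly below $\min\{R,1/M\}$. We use these estimates in an accelerated proximal method, in the manner of \citet{ball}.

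Up to logarithms, this method makes $m=(R/r)^{2/3}$ steps. Once the estimates are debiased, each step needs a precision $\eps/m$, which costs $mV/\eps$ samples. The total $m^2V/\eps$ explains the exponent $4/3$. Appendix~\ref{app:global} gives the algorithm in full and proves the following result.

\begin{theorem}[Global rate]\label{thm:global}
Let $0<\eps\le LR^2/2$ and $\lambda_\eps=(1+MR)^{4/3}\eps/R^2$. Assume (A1), and assume (A2) and (A3) with $H(\theta)$ replaced by $H(\theta)+\lambda_\eps I$, the latter only for $\|\theta\|\le3R$. There is an algorithm with $\EE f(\hat\theta)-f(\theta_*)\le12\eps$ that always makes at most
\[
\tO\bigg(\sqrt{\frac{LR^2}\eps}+(1+MR)^{4/3}\frac V\eps\bigg)
\]
queries. Here and below, $\tO$ hides a universal constant and a universal power of $\log(LR^2/\eps)$.
\end{theorem}

The shift by $\lambda_\eps$ weakens both assumptions.

\begin{itemize}
\item[--] In (A2), it covers every $Q$-Lipschitz Hessian with $Q\le M\lambda_\eps$. This leads to Theorem~\ref{thm:lip}.
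\item[--] In (A3), it replaces $\tr(CH^{-1})$ by an effective dimension. If $\tr(C(H+\lambda I)^{-1})=O(\lambda^{-s})$ with $0\le s\le1$, the variance term decays as $N^{-1/(1+s)}$, up to logarithms.
\end{itemize}

\subsection{Lower bounds}

The hard function is a soft maximum over $m$ hidden directions. Each direction has curvature in proportion to its weight in the maximum. This curvature allows enough noise to conceal the direction for about $mV/\eps$ queries. The proofs are in Appendix~\ref{app:lower}; they use oracles without memory.

\begin{theorem}[Cost of non-quadraticity]\label{thm:lower}
Let $m,N\ge1$ be integers and $0<\Delta\le\frac1{14400}\min\{m^2V/N,\ LR^2/m^2\}$. For $d$ large enough and every algorithm making $N$ queries, there are a function and an oracle satisfying (A1)--(A3) with $M=352\,m^{3/2}/R$, such that $\EE f(\hat\theta)-f(\theta_*)\ge\Delta$. The Hessian of this function has Lipschitz constant $\lesssim\Delta m^{7/2}/R^3$.
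\end{theorem}

The two remaining terms are classical. We check that they hold for our class of algorithms.

\begin{proposition}\label{prop:classical}
In the settings of Theorems~\ref{thm:main} and~\ref{thm:lip}, $\mathcal E_N\gtrsim LR^2/N^2+\min\{V/N,LR^2\}$.
\end{proposition}

\subsection{Related work}

\paragraph{Fast rates for non-quadratic functions.}
For self-concordant-like functions, \citet{b14} proved a rate $O(1/N)$ for averaged stochastic gradient descent, with a constant inversely proportional to the smallest eigenvalue of $H(\theta_*)$. For logistic regression, \citet{bm} removed this eigenvalue with an online Newton step that uses the Hessians of the samples. Their bias term is not accelerated.

\paragraph{Instance-optimal and single-pass methods.}
Variance reduction attains the value of $\tr(CH^{-1})/N$ at the optimum for strongly convex problems \citep{frostig,jp}. That quantity can be smaller than our uniform bound $V/N$. These methods evaluate a sample at several points, and need a sample size that depends on the conditioning. \citet{cdf} accelerate single-pass methods for generalized linear prediction by using the form of the samples. Theorems~\ref{thm:main} and~\ref{thm:lip} concern a black-box oracle and require no strong convexity.

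\paragraph{Origin of the tools.}
The count $(R/r)^{2/3}$ is due to \citet{ball}, who build on \citet{ms}. Our outer loop uses the momentum damping of \citet{chjjs} and the multilevel debiasing of proximal points of \citet{asi}. Its last phase follows an idea of \citet{davis}. That a fractional integrator has a phase margin independent of the gain goes back to \citet{bode}, and \citet{yarotsky} uses related long-memory methods on quadratics. The proof of Theorem~\ref{thm:local} is a small-gain argument \citep{zames}, and Lemma~\ref{lem:prod} is a discrete form of a standard Sobolev product estimate. The lower bound combines the maximum of coordinates of \citet{ny} with the random revelation of \citet{arjevani}. To our knowledge, Theorem~\ref{thm:local}, the hard instance and the resulting rates are new.

\section{Conclusion}

The joint benefit of averaging and acceleration under structured noise extends to self-concordant-like functions, at the price of a factor $(1+MR)^{4/3}$ in the variance term. This price cannot be avoided.

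Several questions remain. We have not optimized the logarithms. The algorithm needs the constants of the problem and stores the gradients of each local run; we do not know whether a second-order recursion can reach the same rate. Finally, the lower bounds use a large dimension and a covariance that depends on the query, so more restrictive noise models may allow better rates.

\appendix

\section{Proofs of Section~\ref{sec:local}}\label{app:local}

\subsection{Proof of Lemma~\ref{lem:stab}}

Let $G(z)=(1-z)^\nu+az$, with the principal branch. It is positive on $[-1,1]$. Suppose $|z|\le1$ and $\operatorname{Im}z>0$. In the triangle with vertices $0,1,z$, let $\varphi$ and $\beta$ be the angles at $0$ and $1$. Since $|z|\le1$, the angle at $z$ is at least $\beta$, so $\varphi+2\beta\le\pi$. Hence $z(1-z)^{-\nu}$ has argument $\varphi+\nu\beta\in(0,\pi)$, and $G(z)\ne0$. By conjugation, $G$ has no zero in the closed disc.

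Now let $z=e^{i\omega}$ and $s=|1-z|$. We claim that
\begin{equation}\label{eq:margin}
|G(z)|\ge\frac{s^\nu+a}{4\ell}.
\end{equation}
This is clear for $\omega=0$. If $|\omega|\ge\pi/2$, then $s^\nu\ge2a$ and $|G|\ge(s^\nu+a)/3$. Otherwise, the angle between the two terms of $G$ is $\pi-(\pi-|\omega|)/(2\ell)\le\pi-\pi/(4\ell)$. Projecting on their bisector gives $|G|\ge(s^\nu+a)\sin(\pi/(8\ell))$, which proves \eqref{eq:margin}.

The bounds on $|T_a|$ and $|S_a|$ follow. Since $s\le2$, we have $s^\nu+a\ge s^2/2+a\ge s\sqrt{2a}$. Together with $1/n\le\sqrt a$, this gives $\mu|T_a|\le8\ell\sqrt a$. Finally, $s^\nu+a\ge2s^{\nu/2}\sqrt a$ gives
\[
\sqrt a\,|S_a|\le2\ell s^{\nu/2}\le2\ell\mu^{1-1/(2\ell)}\le2\ell\mu\,n^{1/(2\ell)}\le4\ell\mu .
\]

\subsection{Proof of Lemma~\ref{lem:prod}}

From $|1-e^{i\omega}|\ge2|\omega|/\pi$ we get $\frac1{2\pi}\int\mu^{-1}\le\frac12\log(1+2n)\le\ell$. Fourier inversion and the Cauchy--Schwarz inequality then bound $\|\phi\|_\infty=\sup_t\|\phi_t\|$.

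The Fourier series of $|\sin(\omega/2)|$ gives
\[
|1-e^{i\omega}|=\sum_{k\ge1}\beta_k|1-e^{ik\omega}|^2,\qquad\beta_k=\frac4{\pi(4k^2-1)}\le\frac1{2k^2}.
\]
Therefore
\begin{equation}\label{eq:gag}
\|\phi\|_+^2=\sum_{k\ge1}\beta_k\sum_t\|\phi_{t+k}-\phi_t\|^2+\frac1n\sum_t\|\phi_t\|^2 .
\end{equation}
In particular, $\|\chi\|_+^2\le1+\sum_k\min\{k,n\}/k^2\le3+\log n\le4\ell$.

For any sequence $\phi$, we have $\|E(\delta_t)\phi_t\|\le\kappa\|\delta\|_\infty\|\phi_t\|$ and
\[
\|E(\delta_{t+k})\phi_{t+k}-E(\delta_t)\phi_t\|\le\kappa\|\delta\|_\infty\|\phi_{t+k}-\phi_t\|+\kappa\|\phi\|_\infty\|\delta_{t+k}-\delta_t\| .
\]
By \eqref{eq:gag} and Minkowski's inequality,
\[
\|E(\delta)\phi\|_+\le\kappa\|\delta\|_\infty\|\phi\|_++\kappa\|\phi\|_\infty\|\delta\|_+\le2\kappa\sqrt\ell\,\|\delta\|_+\|\phi\|_+ .
\]
The matrices $E(\delta_t)$ are symmetric, so the lemma follows by duality.

\subsection{Proof of Theorem~\ref{thm:local}}

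\paragraph{Reformulation.}
Let $P=F''(p)$ and $A=\gamma P$. The eigenvalues of $A$ lie in $[n^{-2},1/2]$. Define
\[
E(x)=\int_0^1P^{-1/2}F''(p+sx)P^{-1/2}\,ds-I,
\]
so that $\gamma F'(p+x)=Ax+A^{1/2}E(x)A^{1/2}x$. Let $\mathcal B$ be the centered ball of radius $32\ell^2D\le1/M$. By (A2) and \eqref{eq:stable}, $E$ is Lipschitz on $\mathcal B$ with constant $eM/2\le2M$.

Set $\xi_t=\gamma^{1/2}P^{-1/2}(g_t-F'(\theta_t))$ if $0\le t<n$ and $\theta_t-p\in\mathcal B$, and $\xi_t=0$ otherwise. Write $\delta_t=\theta_t-p$ and $u_t=E(\delta_t)A^{1/2}\delta_t+\xi_t$. Up to and including the first time $t<n$ at which $\delta_t\notin\mathcal B$, and for all $t<n$ if there is no such time, \eqref{eq:frac} is the coefficientwise identity
\[
\delta(z)=(\theta_0-p)\chi(z)-z(1-z)^{-\nu}\big(A\delta(z)+A^{1/2}u(z)\big)
\]
between generating series. Let $\mathsf T$ and $\mathsf S$ be the convolution operators that act as $T_a$ and $S_a$ in the eigenspaces of $A$. They are causal by Lemma~\ref{lem:stab}, and $\mathsf T$ is strictly causal because $T_a(0)=0$. The identity is equivalent to $\delta=\Phi(\delta)$, where
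\[
\Phi(\delta)=\mathsf S\big((\theta_0-p)\chi\big)-A^{-1/2}\mathsf T\big(E(\delta)A^{1/2}\delta+\xi\big).
\]

\paragraph{Size of the noise.}
The $\xi_t$ are martingale differences. By (A3) and \eqref{eq:stable}, $\EE\|\xi_t\|^2\le e\gamma V/b$. Thus $\EE\|\hat\xi(\omega)\|^2\le e\gamma nV/b$ for all $\omega$, and $\EE\|\xi\|_-^2\le e\ell\gamma nV/b\le\ell D^2/10$. With probability at least $9/10$, we therefore have $\|\xi\|_-\le\sqrt\ell D$. We fix such a realization.

\paragraph{An invariant set.}
Let $\mathcal N(\delta)=\max\{\|\delta\|_+,\|A^{1/2}\delta\|_-\}$. The four bounds of Lemma~\ref{lem:stab} give
\[
\mathcal N(\mathsf S\phi)\le4\ell\|\phi\|_+,\qquad\mathcal N(A^{-1/2}\mathsf Tu)\le8\ell\|u\|_- .
\]
Let $B=32\ell^{3/2}D$, and let $\delta$ be any sequence supported on $t\ge0$ with $\mathcal N(\delta)\le B$. By Lemma~\ref{lem:prod}, all its terms lie in $\mathcal B$, and
\[
\mathcal N(\Phi(\delta))\le8\ell^{3/2}D+8\ell\big(4M\sqrt\ell B^2+\sqrt\ell D\big)=\frac B2+2^{10}\ell^3MD\cdot B\le B .
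\]
Hence all the sequences $\Phi^k(0)$ satisfy $\mathcal N\le B$ and take values in $\mathcal B$. By strict causality and induction on $k\le n$, the terms of $\Phi^k(0)$ with index $0\le t<k$ are the true errors $\theta_t-p$.

\paragraph{Averaging.}
Take $\delta=\Phi^n(0)$. By duality,
\[
\|A^{1/2}(\bar\theta-p)\|\le\frac1n\|\chi\|_+\|A^{1/2}\delta\|_-\le\frac{64\ell^2D}n .
\]
Since $\bar\theta-p\in\mathcal B$, Taylor's formula and \eqref{eq:stable} give
\[
F(\bar\theta)-F(p)\le(e-2)\|P^{1/2}(\bar\theta-p)\|^2\le\frac{2^{12}\ell^4D^2}{\gamma n^2}.
\]

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

Let $K=LR^2/\eps\ge2$. We use the following result of \citet{lan}: under (A1), if the noise is conditionally centered with $\tr C\le\sigma^2$ on the ball of radius $R$, an expected error $\lesssim LR^2/N^2+\sigma R/\sqrt N$ is attainable.

If $(1+MR)^{4/3}>K$, then $\lambda_\eps>L$ and $\tr C\le2\lambda_\eps V$, so this result proves the theorem. We now assume $(1+MR)^{4/3}\le K$. With $c_0$ a large universal constant, set
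\[
\ell=\lceil c_0\log K\rceil,\quad m=\big\lceil256\,\ell^2(1+MR)^{2/3}\big\rceil,\quad r=\frac R{m^{3/2}},\quad\rho=\frac r{\ell^3},\quad T=m\ell .
\]
Then $2^{12}\ell^3Mr\le1$ and $m=\tO(\sqrt K)$. We will check that all routines are called with
\begin{equation}\label{eq:range}
\|y\|\le2R,\qquad\lambda\ge\frac{m^2\eps}{2R^2}\ge\lambda_\eps .
\end{equation}

\subsection{Three routines}

\paragraph{Halving.}
Suppose $\|p_\lambda(y)-y\|\le r$, and that we know a point within $D_0\le r$ of $p=p_\lambda(y)$. From this point, run \eqref{eq:frac} on $F=f+\frac\lambda2\|\cdot-y\|^2$ with
\[
\gamma=\frac1{2(L+\lambda)},\qquad n=\big\lceil768\,\ell^2(\gamma\lambda)^{-1/2}\big\rceil,\qquad b=\lceil30\gamma nV/D_0^2\rceil .
\]
For $c_0$ large, $\ell\ge\log n$. Also $D^2\le2D_0^2$ and $\|p\|+32\ell^2D\le3R$. So Theorem~\ref{thm:local} applies. By strong convexity, $\|\bar\theta-p\|\le D_0/6$ with conditional probability at least $9/10$.

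Repeat the run $O(\ell)$ times and select an output that is within $D_0/3$ of more than half of the outputs, as in \citet{ny}. By the Azuma--Hoeffding inequality, with probability at least $1-e^{-\ell}$ more than half of the runs succeed. In that case such an output exists and is within $D_0/2$ of $p$.

Starting from $y$ and halving repeatedly, we reach any precision $\eta\in[e^{-O(\ell)}r,r]$ with
\begin{equation}\label{eq:cost}
\tO\Big(\sqrt{1+L/\lambda}+\frac V{\lambda\eta^2}\Big)
\end{equation}
queries. We analyze the idealized process in which the output of a failed halving is replaced by $p$. It agrees with the real process until the first failure.

\paragraph{Search.}
Let $d(\lambda)=\|p_\lambda(y)-y\|$. It is standard that $\lambda d(\lambda)$ is nondecreasing and at most $\|f'(y)\|\le3LR$. Given $(y,\lambda)$, start from the smallest $\lambda'=2^j\lambda$, $j\ge0$, with $\lambda'\ge3LR/r$. Then $d(\lambda')\le r$.

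While $\lambda'>\lambda$, estimate $d(\lambda')$ to precision $r/8$. If the estimate exceeds $3r/8$, stop. Otherwise $d(\lambda')\le r/2$, hence $d(\lambda'/2)\le r$, and we halve $\lambda'$. After $O(\ell)$ rounds, we obtain $\lambda'\ge\lambda$ with
\begin{equation}\label{eq:search}
d(\lambda')\le r,\qquad\text{and}\qquad\lambda'=\lambda\ \text{ or }\ d(\lambda')\ge r/4 .
\end{equation}
The cost is bounded by \eqref{eq:cost} with $\eta=r$.

\paragraph{Debiasing.}
Let $p=p_{\lambda'}(y)$, and let $\bar J$ be the smallest integer with $4^{\bar J}\ge T$. Compute $X_0$ within $\rho$ of $p$. Once $X_{j-1}$ is computed and if $j\le\bar J$, toss a fresh coin. With probability $1/4$, compute $X_j$ within $2^{-j}\rho$ of $p$; otherwise stop. With $J$ the last index, return $X_0$ and
\[
\tilde X=X_0+\sum_{j=1}^J4^j(X_j-X_{j-1}).
\]
Since the coins are fresh, $\EE[4^j1_{J\ge j}(X_{j-1}-p)]=\EE[4^{j-1}1_{J\ge j-1}(X_{j-1}-p)]$. The expectation of $\zeta=\tilde X-p$ thus telescopes to $\EE[4^{\bar J}1_{J=\bar J}(X_{\bar J}-p)]$. Conditionally on everything before the call,
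\begin{equation}\label{eq:mlmc}
\|\EE\zeta\|\le\rho/\sqrt T,\qquad\|\zeta\|\le6\cdot2^J\rho,\qquad\EE4^J\le\bar J+1\le\ell,\qquad4^J\le4T .
\end{equation}
The cost is bounded by \eqref{eq:cost} with $\eta=2^{-J}\rho$.

\subsection{Main loop}

Start from $x=z=0$ and $A=1/L$. In each step, set
\[
A'=\frac A{1-1/m},\qquad\lambda=\frac{m^2}{A'},\qquad y=\Big(1-\frac1m\Big)x+\frac zm .
\]
Get $\lambda'$ by search, let $\tau=\lambda/\lambda'$, and get $(X_0,\tilde X)$ by debiasing. With $\Pi$ the projection on the ball of radius $R$, update
\[
A^+=(1-\tau)A+\tau A',\qquad x^+=\frac{(1-\tau)Ax+\tau A'X_0}{A^+},\qquad z^+=\Pi\big(z-m(y-\tilde X)\big).
\]
Stop when $A\ge R^2/\eps$, or after $T$ steps. Since $\|X_0-y\|\le2r$, induction gives $\|x\|\le R+2mr\le3R/2$. Also $A'\le2R^2/\eps$. Hence \eqref{eq:range} holds.

\paragraph{Lyapunov function.}
Let $x^\circ$ start at $0$ and follow the update of $x$, with $p=p_{\lambda'}(y)$ in place of $X_0$. Then $\|x-x^\circ\|\le\rho$ at all times. Define
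\[
\mathcal L=A\big(f(x^\circ)-f(\theta_*)\big)+\tfrac12\|z-\theta_*\|^2,
\]
which is initially at most $R^2$. Let $v=y-p$, so that $f'(p)=\lambda'v$. Let $a=A'-A=A'/m$, so that $A'y=Ax+az$ and $a\lambda=m$. By convexity, the first term of $\mathcal L$ increases by at most
\begin{align*}
\tau\big[A'f(p)-Af(x^\circ)-af(\theta_*)\big]&\le\lambda\langle v,A'p-Ax^\circ-a\theta_*\rangle\\
&\le-m^2\|v\|^2+m^2\rho\|v\|+m\langle v,z-\theta_*\rangle .
\end{align*}
The second increases by at most $-m\langle v-\zeta,z-\theta_*\rangle+\frac{m^2}2\|v-\zeta\|^2$. We use $\rho\|v\|\le\frac18\|v\|^2+2\rho^2$, $\ \frac12\|v-\zeta\|^2\le\frac58\|v\|^2+\frac52\|\zeta\|^2$ and \eqref{eq:mlmc} to get
\begin{equation}\label{eq:lyap}
\mathcal L^+-\mathcal L\le-\frac{m^2}4\|v\|^2+92\,m^2\rho^24^J+m\langle\zeta,z-\theta_*\rangle .
\end{equation}

\paragraph{Error terms.}
Suppose martingale differences $Y_t$ satisfy $|Y_t|\le B$ and have total conditional variance at most $B^2$. From $e^u\le1+u+u^2$ for $|u|\le1$, we get $\EE\exp(\sum Y_t/B)\le e$. Hence $\sum Y_t\le2\ell B$ with probability at least $1-e^{-\ell}$.

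By \eqref{eq:mlmc}, this applies to the centered variables $4^J$ with $B=4T\sqrt\ell$, and to the centered variables $\langle\zeta,z-\theta_*\rangle$ with $B=26R\rho\sqrt{\ell T}$. So, with probability at least $1-2e^{-\ell}$, the sums over the loop satisfy
\begin{equation}\label{eq:sums}
\sum4^J\lesssim\ell^{3/2}T,\qquad\sum\langle\zeta,z-\theta_*\rangle\lesssim\ell^{3/2}R\rho\sqrt T .
\end{equation}
Since $m\rho\sqrt T=R\ell^{-5/2}$, the last two terms of \eqref{eq:lyap} then sum to $O(R^2/\ell)$. This is at most $R^2$ for $c_0$ large.

\paragraph{Termination.}
On this event, the final value of $\mathcal L$ plus $\sum m^2\|v\|^2/4$ is at most $2R^2$. By \eqref{eq:search}, a step with $\tau<1$ has $m^2\|v\|^2/4\ge R^2/(64m)$, so there are at most $128m$ such steps. A step with $\tau=1$ multiplies $A$ by at least $e^{1/m}$, so there are at most $m\log K+1$ of these. For $c_0$ large, the total is less than $T$. The loop therefore ends with $A\ge R^2/\eps$, and $f(x^\circ)-f(\theta_*)\le2\eps$.

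\subsection{Last phase and total cost}

We know $x^\circ$ only to precision $\rho$. Set $y_0=x$, $q_0=x^\circ$, $\rho_j=2^{-j}\rho$ and $\lambda_j=4^jm^2\eps/R^2$. Given $y_j$ within $\rho_j$ of $q_j$, get $\lambda'$ by search from $(y_j,\lambda_j)$. Let $q_{j+1}=p_{\lambda'}(y_j)$, and compute $y_{j+1}$ within $\rho_{j+1}$ of it. By the definition of the proximal point,
\[
f(q_{j+1})-f(q_j)\le\frac{\lambda'}2\big(\rho_j^2-\|q_{j+1}-y_j\|^2\big)\le\frac{\lambda_j\rho_j^2}2=\frac\eps{2m\ell^6}.
\]
The second inequality uses \eqref{eq:search}: if $\lambda'>\lambda_j$, the bracket is nonpositive. Each round moves $y_j$ by at most $2r$, so \eqref{eq:range} remains true for $k=\lceil\log_2K\rceil\le\ell$ rounds. By smoothness,
\[
f(y_k)-f(\theta_*)\le2\big(f(q_k)-f(\theta_*)\big)+L\rho_k^2\le7\eps .
\]

In the main loop, $L/\lambda\le2K/m^2$ and $\lambda\rho^2\ge\eps/(2m\ell^6)$. The same bounds hold for $(\lambda_j,\rho_j)$. By \eqref{eq:cost} and \eqref{eq:sums}, the total number of queries is
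\[
\tO\Big(T\big(1+\sqrt K/m\big)+TmV/\eps\Big)=\tO\big(\sqrt K+(1+MR)^{4/3}V/\eps\big).
\]
The algorithm returns $y_k$. It returns $0$ instead if this budget would be exceeded, if a halving finds no output to select, or if $\|y_k\|>2R$. There are $O(T\ell)$ halvings, so for $c_0$ large, all the failure events together have probability at most $1/K$. The error never exceeds $9LR^2/2$. Its expectation is thus at most $7\eps+9\eps/2\le12\eps$.

\section{Proofs of the Lower Bounds}\label{app:lower}

\subsection{Hidden directions}

Let $U=(u_1,\dots,u_m)$ be a uniformly random orthonormal family in $\RR^d$. For $x\in\RR^d$, write $t=U^\top x$ and $s=\sqrt{1+\|x\|^2}$. Our functions have gradients of the form
\[
F'(x)=\kappa x+a_0\frac xs+\sum_{j=1}^ma_ju_j,
\]
where $\kappa$ is a constant and the $a_j$ are functions of $(t,\|x\|)$ that do not depend on $d$.

The oracle puts each $j\ge1$ in a set $S$ independently, with a probability $q_j(t,\|x\|)$ that is positive when $a_j\neq0$. It sets $y_0=a_0+\varsigma\gamma_0$ and $y_j=a_j/q_j+\varsigma\gamma_j$ for $j\in S$, where the $\gamma_j$ are independent standard Gaussian variables and $\varsigma>0$. It returns
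\[
\kappa x+y_0\frac xs+\sum_{j\in S}y_ju_j,
\]
which is unbiased. Let $\mathcal K(t,\|x\|)$ be the law of the message $(S,y)$.

For a set $J$, let $t^J$ be $t$ with its entries outside $J$ replaced by zero. In the \emph{ideal game}, messages are drawn from $\mathcal K(t^J,\|x\|)$, where $J$ is the union of the earlier sets $S$. We call the indices in $J$ revealed.

\begin{lemma}\label{lem:hidden}
Suppose that for each $\eta>0$ there are $B,\delta>0$ such that $\mathcal K(t,\|x\|)$ and $\mathcal K(t^J,\|x\|)$ are within $\eta$ in total variation whenever $\|x\|>B$ or $\|t-t^J\|\le\delta$. Then, as $d\to\infty$ and uniformly over algorithms, the real and ideal games can be coupled to agree with probability $1-o(1)$. Moreover, in the ideal game, each query and the output satisfy, for every $B$,
\[
\EE\big[\|t-t^J\|^21_{\|x\|\le B}\big]\le mB^2/(d-m).
\]
\end{lemma}

\begin{proof}
In the ideal game, condition on the algorithm's randomness, the past messages and the revealed vectors. These determine the next point $x$. The laws of the messages involve only revealed vectors, so the other vectors remain uniformly distributed in their orthogonal complement. This gives the displayed bound. By Markov's inequality, a step-by-step maximal coupling fails with probability at most $N\eta+NmB^2/(\delta^2(d-m))$. Let $d\to\infty$, and then $\eta\to0$.
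\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{The function.}
Let $\varphi(u)=\log(e^{-u}+e^{-2u})$, $\kappa=1/(16m^2)$ and
\[
F(x)=\log\sum_{j=0}^me^{\psi_j(x)}+\frac\kappa2\|x\|^2,\qquad\psi_0=3s-K_0,\qquad\psi_j=\varphi(t_j)-j\quad(j\ge1).
\]
The constant $K_0$ is chosen so that $\psi_0(x^\circ)=-8m$ at $x^\circ=8m\sum_ju_j$. The term $\psi_0$ makes distant queries uninformative.

Each $\psi_j$ is convex and $3$-Lipschitz, has Hessian at most $3I$, and satisfies (A2) with constant $3$. For $j\ge1$, this follows from $|\varphi'|\le2$ and $|\varphi'''|\le\varphi''\le1/4$. For $j=0$, differentiating $s^2$ three times gives
\[
s\,s'''[u,u,v]=-s'[v]s''[u,u]-2s'[u]s''[u,v].
\]
Since $\|s'\|\le1$ and $s^{-3}I\preccurlyeq s''\preccurlyeq s^{-1}I$, we get $|s'''[u,u,v]|\le3\|v\|s''[u,u]$.

Let $p_j=e^{\psi_j}/\sum_ie^{\psi_i}$, and take moments with respect to $(p_j)$. With $X=\EE\psi''[u,u]$ and $Y=\var\psi'[u]$, we have $F''[u,u]=X+Y+\kappa\|u\|^2\le13\|u\|^2$, and
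\begin{align*}
F'''[u,u,v]={}&\EE\psi'''[u,u,v]+\cov(\psi''[u,u],\psi'[v])+2\cov(\psi''[u,v],\psi'[u])\\
&+\EE\big[(\psi'[u]-\EE\psi'[u])^2(\psi'[v]-\EE\psi'[v])\big].
\end{align*}
This is at most $\|v\|(3X+6X+2\sqrt{3XY}+6Y)\le11\|v\|F''[u,u]$ in absolute value.

\paragraph{Its values.}
We have $F(x^\circ)\le-8m+1+2m\le-5m$. If $|t_j|\le1$ for some $j$, then $F(x)\ge\psi_j\ge-2m$, so
\begin{equation}\label{eq:gap}
F(x)-\min F\ge3m .
\end{equation}
Since $\min_jt_j\le\|x\|/\sqrt m$, we also have $F(x)\ge-\|x\|/\sqrt m-m+\|x\|^2/(32m^2)$. The minimizer therefore has norm at most $32m^{3/2}$.

\paragraph{The oracle.}
Here $a_0=3p_0$ and $a_j=p_j\varphi'(t_j)$. Let $Z=\{j\ge1:|t_j|\le1\}$. For parameters $q,W>0$, take
\[
q_j=\min\{1,q\sqrt{p_j}\}\ \text{ if }j\in Z,\qquad q_j=\min\{1,Wp_j\}\ \text{ otherwise.}
\]
Since $\varphi(-1)-\varphi(1)=3$, we have $p_j\le e^{3-(j-\min Z)}$ on $Z$. Hence $\sum_{j\in Z}\sqrt{p_j}\le12$. Since $\varphi''\ge1/6$ on $[-1,1]$,
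\[
F''(x)\succcurlyeq\kappa I+\frac16\sum_{j\in Z}p_ju_ju_j^\top .
\]
The random coefficients in the answer are independent, and that of $u_j$ has variance at most $4p_j^2(1/q_j-1)+\varsigma^2$. Thus, at every $x$,
\[
\tr\big(CF''(x)^{-1}\big)\le\frac{24}q\sum_{j\in Z}\sqrt{p_j}+\frac4{W\kappa}+\frac{(m+1)\varsigma^2}\kappa\le\frac{300}q,
\]
once $W$ is large and $\varsigma$ is small, independently of $d$.

Lemma~\ref{lem:hidden} applies. Indeed, $\sum_{j\ge1}p_j\le2e^{K_0-\|x\|}$ whenever $\|t\|\le\|x\|$. So, as $\|x\|\to\infty$, the set $S$ is empty with probability tending to one and $a_0\to3$, uniformly in $t$. For $\|x\|\le B$ and $\|t-t^J\|\le1$, the set $Z$ is the same for $t$ and $t^J$. For fixed $Z$, the probabilities and the Gaussian means are uniformly continuous on this compact range.

\paragraph{Scaling.}
Let $r=R/(32m^{3/2})$ and $f(\theta)=(\Delta/m)F(\theta/r)$, and scale the oracle accordingly. Then (A1) holds, because $13\Delta/(mr^2)\le L$. Assumption (A2) holds with $M=11/r$, and the Hessian is Lipschitz with constant $143\Delta/(mr^3)$. The trace in (A3) is multiplied by $\Delta/m$, so (A3) holds with $q=300\Delta/(mV)$.

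In the ideal game, all unrevealed indices belong to $Z$. The expected number of indices revealed by $N$ queries is thus at most $12qN\le m/4$. With probability at least $3/4$, some index is never revealed. In that case \eqref{eq:gap} holds at the output, outside an event of probability $o(1)$. For outputs with $\|x\|\le K_0$, this follows from Lemma~\ref{lem:hidden}; for the others, $F\ge\psi_0\ge0$.

For $d$ large, the error in the real game is therefore at least $3\Delta$ with probability at least $1/2$. Some fixed $U$ then gives an expected error of at least $\Delta$.

\subsection{Proof of Proposition~\ref{prop:classical}}

\paragraph{Variance term.}
In dimension one, take $f_\pm(\theta)=\frac L2(\theta\mp\delta)^2$ with $\delta=\min\{R,\frac12\sqrt{V/(LN)}\}$, and Gaussian noise of variance $LV$. The two laws of the transcript have Kullback--Leibler divergence $2NL\delta^2/V\le1/2$. By Pinsker's inequality, the sign is missed with probability at least $1/4$ for one of the two functions. Its expected error is at least $L\delta^2/8$.

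\paragraph{Bias term.}
Let $m=2N+1$ and $h(t)=\frac18\big(t_1^2+\sum_{j<m}(t_j-t_{j+1})^2+t_m^2\big)$. By \citet[Section~2.1.2]{nesterov}, the minimizer $t^*$ of $h(t)-t_1/4$ has $\|t^*\|^2\le N+1$, and every $t$ supported on the first $N$ coordinates is suboptimal by at least $1/(16(N+1))$.

The quadratic form $\tilde h(x)=h(t)+\frac12(\|x\|^2-\|t\|^2)$ has Hessian between $\mu_0I$ and $I$, where $\mu_0>0$ depends only on $N$. Fix a smooth convex $\varrho$ with $\varrho(u)=0$ for $u\le-1$ and $\varrho(u)=u$ for $u\ge1$. For $\Lambda\ge\|t^*\|$, set
\[
G(x)=\tilde h(x)+\varrho\big(\|x\|^2-\tilde h(x)-2\big),\qquad F(x)=\Lambda^2G(x/\Lambda)-t_1/4 .
\]
The function $G\ge\tilde h$ is $\mu_0$-strongly convex. It equals $\tilde h$ for $\|x\|\le1$ and $\|x\|^2-2$ for $\|x\|^2\ge6$, and its second and third derivatives are bounded by universal constants. So $F$ is minimized at $Ut^*$, and taking $\Lambda$ large makes its constants $M$ and $Q$ arbitrarily small.

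The gradient of $F$ has the required form with $\kappa=2$. The $a_j$ are continuous and bounded, and constant for large $\|x\|$. Take $q_j=\min\{1,W|a_j|\}$. For $W$ large and $\varsigma$ small, the trace in (A3) is arbitrarily small. The law $\mathcal K$ is continuous in total variation and constant for large $\|x\|$, so Lemma~\ref{lem:hidden} applies.

If $t$ is supported on the first $k$ coordinates, then $a_j=0$ for $j>k+1$. The ideal game therefore reveals only indices $j\le N$. For $d$ large, the output is suboptimal by $1/(32(N+1))$ with probability at least $1/2$. This follows from Lemma~\ref{lem:hidden} for bounded outputs, and from strong convexity for the others. It remains to take $f(\theta)=c'Lr^2F(\theta/r)$, with $r=R/\sqrt{N+1}$ and $c'$ a small universal constant.

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:lip}}\label{app:final}

\paragraph{Upper bounds.}
Returning $0$ gives an error of at most $LR^2/2$. Since $\tr C\le LV$, the method of \citet{lan} gives $O(LR^2/N^2+R\sqrt{LV/N})$. For the first entry of each minimum, we apply Theorem~\ref{thm:global}. We only need $\eps\ge LR^2/N^2$, so its logarithms are $O(\log2N)$. Solving its query bound for $\eps$ proves the upper bound of Theorem~\ref{thm:main}.

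For Theorem~\ref{thm:lip}, choose $M$ with $MR=(QR^3/\eps)^{3/7}$. Then $M\lambda_\eps\ge Q$, so the shifted form of (A2) holds. The number of queries is
\[
\tO\Big(\sqrt{LR^2/\eps}+V/\eps+V(QR^3)^{4/7}\eps^{-11/7}\Big),
\]
and we solve for $\eps$ again.

\paragraph{Lower bounds.}
Proposition~\ref{prop:classical} gives the bias term in both theorems. For the variance term of Theorem~\ref{thm:main}, let
\[
m=\Big\lfloor\min\big\{(MR/352)^{2/3},\ (LR^2N/V)^{1/4}\big\}\Big\rfloor .
\]
If $m=0$, the minimum in $\Psi_N$ is $\lesssim\min\{V/N,LR^2\}$, and Proposition~\ref{prop:classical} suffices. Otherwise this minimum is $\lesssim m^2V/N$, and we apply Theorem~\ref{thm:lower} with $\Delta=m^2V/(14400N)$.

For Theorem~\ref{thm:lip}, we argue in the same way with
\[
m=\Big\lfloor\min\big\{(QR^3N/V)^{2/11},\ (LR^2N/V)^{1/4}\big\}\Big\rfloor
\]
and $\Delta=c''m^2V/N$. The Hessian of the hard function then has Lipschitz constant $\lesssim c''m^{11/2}V/(NR^3)\le c''Q$. This is at most $Q$ for a small enough universal constant $c''$.

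\end{document}
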